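# A Short Proof of the PAC-Bayesian Meta-Learning Bound with Private Data-Dependent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian meta-learning bounds certify that a prior learned from several tasks remains useful on a new one. Liu *et al.* [2024] give a fast-rate bound of this kind in which each task may also adapt the prior to its own sample, provided that it does so privately. The established route to such bounds first proves a high-probability inequality for data-free priors and then transfers it through approximate max-information. We give a direct proof instead. By replacing one observation at a time, we show that $\epsilon$-differential privacy costs a factor of at most $e^{\epsilon^2}$ per observation in the usual exponential-moment bound. Convexity and one application of Markov's inequality finish the argument. The proof is self-contained, covers the full range of parameters, and yields a sharper inequality than the original.

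## 1 Introduction

A meta-learner sees finitely many tasks and finitely many examples of each, so it can overfit at two levels. PAC-Bayesian theory controls both through KL divergences [Pentina and Lampert, 2014; Amit and Meir, 2018]. The task-level divergence can be large when the prior ignores the task's data. The main theorem of Liu *et al.* [2024, Theorem 3] therefore lets the prior depend on that data through a differentially private (DP) mechanism. It underlies their local-entropy bound and their algorithm.

Private priors are normally justified by a general transfer theorem, which says that every event that is rare for a data-free prior remains rare for a private one. The meta-learning bound, however, concerns only a sum of losses. This suggests a question: *can privacy be used directly inside the exponential moment of that sum?*

It can. Privacy lowers the conditional mean of each loss by a factor of at most $e^{-\epsilon}$, and the inequality $1-e^{-\epsilon}x\le e^{\epsilon^2-x}$ converts this into an additive cost of $\epsilon^2$.

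**Contributions.**

- We prove an exponential-moment bound for private mechanisms by a short induction (Section 3.1).
- We deduce the main theorem of Liu *et al.* [2024] without max-information, McDiarmid's inequality, or a union bound (Section 3.2).
- We obtain their data-free bound as a special case, and a local-entropy bound with an explicit constant (Sections 3.2 and 3.3).

### 1.1 Related Work

Dziugaite and Roy [2018a; 2018b] introduced private PAC-Bayesian priors, relying on the max-information theorem of Dwork *et al.* [2015b]. Rivasplata *et al.* [2020] and Lampert *et al.* [2026] extend this approach and also work through max-information.

The replacement of one observation is the standard argument that privacy implies generalization in expectation, usually attributed to McSherry. Dwork *et al.* [2015a] obtain tail bounds from the moments of a privately chosen empirical mean. The closest precursor of our Lemma 2 is the appendix on pure privacy in Jung *et al.* [2020], which proves concentration conditionally on the mechanism's output by exposing observations in turn. Their deviation bound is additive. We use the same idea in a multiplicative form, which is what a fast rate requires.

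The linear exponent behind our fast rate is that of Catoni [2007] and McAllester [2013]. Rezazadeh [2022] applies it at both levels with data-free priors. Treating both levels with one Markov inequality also appears there and in Rothfuss *et al.* [2021]. The use of regularized training error as a meta-level loss appears in Rothfuss *et al.* [2021] and Riou *et al.* [2023]. For data-free priors, the coefficient of order $1/(nm)$ in our sharper bound is known [Guan and Lu, 2022; Zakerinia and Lampert, 2025]. Our contribution is the form of Lemma 2 and the short proof that it allows.

## 2 Preliminaries: PAC-Bayesian Framework

**Background.** Let $\mathcal Z$ be the observation space, $\mathcal H$ the hypothesis space, and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ the loss. Spaces are standard Borel and maps are measurable. For a distribution $\mathcal D$ and a sample $S=(z_1,\dots,z_m)$, write

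$$\mathcal L(h,\mathcal D)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad \widehat{\mathcal L}(h,S)=\frac1m\sum_{j=1}^m\ell(h,z_j).$$

Their averages over $h\sim Q$ are denoted by $\mathcal L(Q,\mathcal D)$ and $\widehat{\mathcal L}(Q,S)$.

**Differential privacy.** A probability kernel $S\mapsto K_S$ is *$\epsilon$-DP* if $K_S\ge e^{-\epsilon}K_{S'}$ as measures whenever $S$ and $S'$ differ in one entry.

**Change of measure.** The only PAC-Bayesian tool we need is the following classical form of Jensen's inequality.

**Lemma 1** (Donsker–Varadhan inequality). *For probability measures $P,Q$ and a function $f$ that is bounded above, with the value $-\infty$ allowed,*

$$\exp\big(\mathbb E_Qf-\mathrm{KL}(Q\|P)\big)\le\mathbb E_P\,e^f.$$

## 3 PAC-Bayesian Bounds for Meta-Learning

We first state the exponential-moment bound, then the meta-learning theorem, and finally its local-entropy form. Complete proofs are in Appendix A.

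### 3.1 An Exponential Moment under Privacy

**Lemma 2.** *Let $K$ be an $\epsilon$-DP kernel from $\mathcal Z^m$ to $\mathcal H$. Draw $S\sim\mathcal D^m$ and then $h\sim K_S$. For every $t\in(0,2)$,*

$$\mathbb E\exp\Big(mt\big[(1-t/2)\,\mathcal L(h,\mathcal D)-\widehat{\mathcal L}(h,S)\big]\Big)\le e^{m\epsilon^2}.\tag{1}$$

**Remark.** At $\epsilon=0$ this is the familiar estimate behind the multiplicative Chernoff bound. Privacy changes only the right-hand side and introduces no exceptional event.

### 3.2 Meta-Learning Bounds with Data-Dependent Priors

The $n$ tasks are i.i.d. triples $(\mathcal D_i,S_i,U_i)$. Here $\mathcal D_i$ is drawn from an environment $\mathcal T$, the sample is $S_i\sim\mathcal D_i^m$, and $U_i$ is a random seed independent of $(\mathcal D_i,S_i)$.

Given a prior $P$ on $\mathcal H$, task $i$ forms a data-dependent prior

$$P_i=\Phi(P,S_i,U_i),$$

which Liu *et al.* write as $P(S_i)$. We call these priors *$\epsilon$-DP* if, for each fixed $P$, the kernel

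$$K_S=\mathbb E_U\,\Phi(P,S,U)\tag{2}$$

is $\epsilon$-DP. This covers both usual meanings of a private prior. Without a seed it is the condition of Rivasplata *et al.* [2020]. It also holds when the prior itself is released by an $\epsilon$-DP mechanism, as in Dziugaite and Roy [2018b], because $K_S(A)=\int_0^1\Pr[\Phi(P,S,U)(A)>u]\,du$.

The base learner returns $Q_i=Q(S_i,P)$. We allow it to use $U_i$ as well, so $Q_i=Q(S_i,P_i)$ is included. Let $r(P)=\mathbb E\,\mathcal L(Q_1,\mathcal D_1)$ be its expected error on a fresh task when $P$ is fixed. A hyper-posterior $\mathcal Q$ is a distribution over priors. Its transfer error and empirical multi-task error are

$$\mathcal L(\mathcal Q,\mathcal T)=\mathbb E_{P\sim\mathcal Q}\,r(P),\qquad \widehat{\mathcal L}(\mathcal Q,S_{1:n})=\mathbb E_{P\sim\mathcal Q}\,\frac1n\sum_{i=1}^n\widehat{\mathcal L}(Q_i,S_i).$$

For $\lambda_t,\lambda_e\in(0,2)$, put

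$$\alpha=\lambda_e\Big(1-\frac{\lambda_e}2\Big),\quad \beta=m\lambda_t,\quad \lambda=\Big(1-\frac{\lambda_t}2\Big)\Big(1-\frac{\lambda_e}2\Big),\quad \gamma=\frac1\alpha+\frac1{\lambda\beta}.$$

**Theorem 3** (Meta-learning bound with $\epsilon$-DP priors). *Fix a hyper-prior $\mathcal P$, a base learner, $\delta\in(0,1]$ and $\lambda_t,\lambda_e\in(0,2)$. Suppose that the priors $P_i$ are $\epsilon$-DP. With probability at least $1-\delta$, every hyper-posterior $\mathcal Q$ satisfies*

$$\begin{aligned}\mathcal L(\mathcal Q,\mathcal T)\le{}&\frac{\widehat{\mathcal L}(\mathcal Q,S_{1:n})}{\lambda}+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln(2/\delta)}{n\alpha}\\&+\frac1n\sum_{i=1}^n\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\mathbb E_{\mathcal Q}\mathrm{KL}(Q_i\|P_i)+C}{\lambda\beta},\end{aligned}\tag{3}$$

*where $C=\ln(2\sqrt m)+2\max\{\ln(3/\delta),m\epsilon^2\}$. On the same event, the following sharper bound holds:*

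$$\begin{aligned}\mathcal L(\mathcal Q,\mathcal T)\le{}&\frac{\widehat{\mathcal L}(\mathcal Q,S_{1:n})}{\lambda}+\frac\gamma n\Big(\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta\Big)\\&+\frac1n\sum_{i=1}^n\frac{\mathbb E_{\mathcal Q}\mathrm{KL}(Q_i\|P_i)+m\epsilon^2}{\lambda\beta}.\end{aligned}\tag{4}$$

**Remark.** Eq. (3) is Theorem 3 of Liu *et al.* [2024], with identical constants. Eq. (4) removes $\ln(2\sqrt m)$, halves the privacy cost, and divides the task-level copy of $\mathrm{KL}(\mathcal Q\|\mathcal P)$ by $n$. With $P_i=P$ and $\epsilon=0$, it also implies their Theorem 2, which is (3) with $\ln(2n/\delta)$ in place of $C$.

**Remark.** Liu *et al.* introduce the loss as nonnegative. The normalization $\ell\le1$ is implicit in their bounds, as it is in the McAllester bound that they quote, and boundedness cannot be dropped. To see this, take a single hypothesis whose loss on every task is $M$ with probability $p>0$ and $0$ otherwise. All divergences vanish. For $\delta<1$, choose $p$ with $(1-p)^{nm}>\delta$. With probability greater than $\delta$ all observed losses are zero. The right side of (3) is then independent of $M$, whereas the left side is $pM$.

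### 3.3 Meta-Learning Bounds from Local Entropy

The local entropy is $F_\beta(P,S)=\ln\mathbb E_{h\sim P}\,e^{-\beta\widehat{\mathcal L}(h,S)}$. The Gibbs posterior $Q_i^\star$ has density $\exp\big(-\beta\widehat{\mathcal L}(h,S_i)-F_\beta(P_i,S_i)\big)$ with respect to $P_i$. Integrating the logarithm of this density against $Q_i^\star$ gives

$$\beta\widehat{\mathcal L}(Q_i^\star,S_i)+\mathrm{KL}(Q_i^\star\|P_i)=-F_\beta(P_i,S_i).$$

Substitution into (4) proves the following.

**Corollary 4.** *In Theorem 3, take $Q_i=Q_i^\star$. With probability at least $1-\delta$, every $\mathcal Q$ satisfies*

$$\mathcal L(\mathcal Q,\mathcal T)\le\frac1{n\lambda\beta}\sum_{i=1}^n\mathbb E_{\mathcal Q}\big[-F_\beta(P_i,S_i)\big]+\frac\gamma n\Big(\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta\Big)+\frac{m\epsilon^2}{\lambda\beta}.$$

**Remark.** This has the form of Corollary 5 of Liu *et al.* [2024], with the local entropy evaluated at the prior that each task uses. The coefficient $\gamma/n$ is at most their $1/(n\alpha)+1/(\lambda\beta)$.

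## 4 Comparison with Earlier Proofs

Liu *et al.* defer their proof to an appendix that is absent from the text available to us. We therefore compare with the route indicated by their statement and citations. Their constant $C$ is exactly the one in the private PAC-Bayes-kl bound of Dziugaite and Roy [2018a]. Reaching a bound of the form (3) that way takes four steps:

1. Prove the PAC-Bayes-kl inequality, using the $2\sqrt m$ moment estimate of Maurer [2004].
2. Bound the approximate max-information of the mechanism by applying McDiarmid's inequality to a log-likelihood ratio [Dwork *et al.*, 2015b], and transfer the failure event.
3. Relax the binary KL divergence to a linear bound.
4. Combine the task-level events with a separate environment-level event.

The shortest route that we can assemble from earlier results replaces steps 1 and 3 by Catoni's linear exponent and pools the tasks. It still needs step 2, and it still combines separate failure events for the environment, the samples and the privacy transfer.

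Our proof removes these as well. Lemma 2 takes the place of the data-free moment estimate that every route needs, and adds to it only one replacement step and one scalar inequality. The two levels are then merged by convexity, leaving a single failure event. Max-information remains the more general tool, since it transfers arbitrary events, but Theorem 3 does not need that generality.

## 5 Conclusion

The meta-learning bound with private priors follows from an elementary exponential-moment estimate. Using privacy one observation at a time shortens the proof and improves the constants. The data-free and local-entropy bounds are special cases of the resulting inequality.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

We may assume that the left side is positive, so that $q=dQ/dP$ exists and both $f$ and $\ln q$ are $Q$-integrable. Jensen's inequality gives

$$\exp\mathbb E_Q[f-\ln q]\le\mathbb E_Q[e^f/q]\le\mathbb E_P\,e^f.\qquad\square$$

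### A.2 Proof of Lemma 2

For $x\in[0,1]$ we have

$$e^{-tx}\le1-tx+t^2x^2/2\le1-t(1-t/2)\,x,\tag{5}$$

$$1-e^{-\epsilon}x\le e^{\epsilon^2-x}.\tag{6}$$

Eq. (6) is trivial for $\epsilon>1$. For $\epsilon\le1$, the inequality $u\le e^{u-1}$ gives $e^{-\epsilon}(e^\epsilon-x)\le\exp(e^\epsilon-1-\epsilon-x)$, and $e^\epsilon-1-\epsilon\le\epsilon^2$.

Write $c=t(1-t/2)\in(0,\tfrac12]$ and $L(h)=\mathcal L(h,\mathcal D)$, and set

$$M_j=\exp\sum_{k\le j}\big(cL(h)-t\,\ell(h,z_k)\big).$$

Since $M_0=1$ and $\mathbb EM_m$ is the left side of (1), it suffices to show that $\mathbb EM_j\le e^{\epsilon^2}\mathbb EM_{j-1}$.

Let $G=M_{j-1}e^{cL(h)}$, a bounded positive function of $h,z_1,\dots,z_{j-1}$. Form $S'$ from $S$ by replacing $z_j$ with an independent copy. Privacy gives $K_S\ge e^{-\epsilon}K_{S'}$, so

$$\mathbb E[G\,\ell(h,z_j)]\ge e^{-\epsilon}\,\mathbb E\!\int G\,\ell(h,z_j)\,K_{S'}(dh)=e^{-\epsilon}\,\mathbb E[G\,L(h)].\tag{7}$$

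For the equality, first average over $z_j$, which is independent of $S'$ and does not occur in $G$. Then use that $S'$ has the same law as $S$ and the same first $j-1$ entries.

Applying (5), (7) and (6) in turn,

$$\mathbb EM_j\le\mathbb E\big[G\,(1-c\,\ell(h,z_j))\big]\le\mathbb E\big[G\,(1-e^{-\epsilon}cL(h))\big]\le e^{\epsilon^2}\,\mathbb EM_{j-1}.\qquad\square$$

### A.3 Proof of Theorem 3

**One task.** Fix $P$ and define

$$\begin{aligned}B_i&=\beta\widehat{\mathcal L}(Q_i,S_i)+\mathrm{KL}(Q_i\|P_i)+m\epsilon^2,\\ X_i&=\alpha\,r(P)-\lambda_e\,\mathcal L(Q_i,\mathcal D_i),\\ Y_i&=\beta(1-\lambda_t/2)\,\mathcal L(Q_i,\mathcal D_i)-B_i.\end{aligned}$$

The variable $\mathcal L(Q_i,\mathcal D_i)$ lies in $[0,1]$ and has mean $r(P)$. Hence (5) with $t=\lambda_e$ gives

$$\mathbb Ee^{X_i}\le e^{\alpha r(P)}\big(1-\alpha r(P)\big)\le1.$$

Next, Lemma 1 gives

$$e^{Y_i}\le e^{-m\epsilon^2}\,\mathbb E_{h\sim P_i}\exp\Big(\beta\big[(1-\lambda_t/2)\mathcal L(h,\mathcal D_i)-\widehat{\mathcal L}(h,S_i)\big]\Big).$$

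Averaging over $U_i$ replaces $P_i$ on the right by the private kernel $K_{S_i}$ of (2). Lemma 2 with $t=\lambda_t$, applied conditionally on $\mathcal D_i$, therefore gives $\mathbb Ee^{Y_i}\le1$.

The unobserved error $\mathcal L(Q_i,\mathcal D_i)$ has coefficients $\mp1/(1-\lambda_e/2)$ in $X_i/\alpha$ and $Y_i/(\lambda\beta)$, respectively. It thus cancels in

$$W_i(P):=\frac1\gamma\Big(\frac{X_i}\alpha+\frac{Y_i}{\lambda\beta}\Big)=\frac1\gamma\Big(r(P)-\frac{B_i}{\lambda\beta}\Big).$$

By the definition of $\gamma$, this is a convex combination of $X_i$ and $Y_i$. Convexity of the exponential gives $\mathbb Ee^{W_i(P)}\le1$.

**All tasks.** Independence of the tasks and Tonelli's theorem give $\mathbb E\,\mathbb E_{P\sim\mathcal P}\,e^{\sum_iW_i(P)}\le1$. By Markov's inequality, with probability at least $1-\delta$,

$$\mathbb E_{P\sim\mathcal P}\,e^{\sum_iW_i(P)}\le1/\delta.$$

Each $W_i$ is at most $1/\gamma$, so Lemma 1 applies. On this event it gives, for every $\mathcal Q$,

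$$\mathbb E_{P\sim\mathcal Q}\sum_{i=1}^nW_i(P)\le\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln(1/\delta).$$

Multiplying by $\gamma/n$ and rearranging yields (4), which is trivial if its right side is infinite. Finally, (4) implies (3) because $\gamma/n\le1/(n\alpha)+1/(\lambda\beta)$ and $\ln(1/\delta)+m\epsilon^2\le C$. $\square$
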